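# A Sharp Subadditivity Inequality for Gaussian and Matérn Nyström Landmarks, and the Limits of Landmark Selection on Uniform Data

Claude

*Autonomous unpublished manuscript*

**Abstract—** The clustered Nyström method replaces randomly sampled landmarks by cluster centers. We ask how much any placement of landmarks in the input space can achieve. For the Gaussian kernel and all Matérn kernels, in every dimension, we prove that the diagonal of the Nyström kernel built on $m$ landmarks has Lebesgue integral at most $m$ times that for one landmark. The constant is sharp, and no such bound holds for general stationary kernels. We derive three consequences for the Gaussian kernel. First, on uniform data in a $d$-dimensional cube whose side grows faster than $d$, optimal and random landmarks have the same limiting Frobenius error curve as $d\to\infty$. For a fixed relative error, their number must exceed the optimal rank by a factor $(2/\sqrt e)^{d/2+o(d)}$. Second, a trace error within $1+\epsilon$ of the best rank-$r$ error can require $\Omega(r/(\epsilon\sqrt{\ln(1/\epsilon)}))$ landmarks, provided $r$ is large in terms of $\epsilon$. This nearly matches the known upper bound for landmarks taken from the data. Third, in the worst case over distributions on $\mathbb R^d$, the best $m$ landmarks capture less trace than the best rank-$m$ approximation by a factor $(1+O(d^{-1/4}))2^{d/2}$, uniformly in $m$.

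**Index Terms—** Kernel matrix, landmark points, lower bounds, low-rank approximation, Nyström method, Schur product.

## I. Introduction

Kernel methods work with an $n\times n$ matrix $K_{ij}=k(x_i,x_j)$, which is often too large to store or decompose. The Nyström method [2] chooses landmarks $\mathcal Z=\{z_1,\dots,z_m\}$ and uses

$$K\simeq EW^{-1}E',\qquad E_{ij}=k(x_i,z_j),\quad W_{ij}=k(z_i,z_j). \tag{1}$$

Zhang and Kwok [1] bounded the Frobenius error of (1) in terms of the error of quantizing the data by $\mathcal Z$. They concluded that k-means centers should be used as landmarks. An important feature of this proposal is that the landmarks need not be data points. It leads to a natural question: how far could a better analysis, or a better placement rule, take the method?

The standard lower bounds do not answer this. The best rank-$m$ error is one such bound, but it ignores the fact that the approximation comes from landmarks. The bounds for column selection assume that the landmarks are data points, and their usual hard instances become easy without that assumption (Section II-B). The difficulty with free landmarks is that they interact. Nearby landmarks generate derivatives of the kernel, and $W^{-1}$ can be arbitrarily large.

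In this paper, we show that for the Gaussian and Matérn kernels this interaction never helps on average over the input space. Let $\tilde k_{\mathcal Z}(x,y)=\sum_{i,j}k(x,z_i)(W^{-1})_{ij}k(z_j,y)$. Our main result (Propositions 3 and 4) is

$$\int_{\mathbb R^d}\tilde k_{\mathcal Z}(x,x)\,dx\;\le\; m\int_{\mathbb R^d}k(x,0)^2\,dx \tag{2}$$

for every set of $m$ landmarks. The right side is what $m$ widely separated landmarks achieve in the limit. For the Gaussian kernel, the analogous bound also holds for every Gaussian data distribution (Proposition 5).

Inequality (2) limits all landmark rules at once. Take the Gaussian kernel of unit bandwidth and uniform data on a cube of side at least $8d$. Then $4m/\eta$ random landmarks come, in expectation, within an additive $\eta$ of the relative squared Frobenius error of the best $m$ landmarks (Proposition 6 and Section IV-A). The constant does not depend on the dimension. For the same kernel, we obtain three further results with matching or nearly matching upper bounds:

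- the limiting Frobenius error of optimal landmarks on large high-dimensional cubes (Proposition 8);
- an extension of the $r/\epsilon$ lower bound from columns to arbitrary landmarks, for large $r$ and up to a factor $O(\sqrt{\ln(1/\epsilon)})$ (Proposition 9);
- the worst-case loss in captured trace in dimension $d$, up to a factor $1+O(d^{-1/4})$ (Proposition 10).

Section II reviews earlier work. Section III proves (2) and compares arbitrary landmarks with random ones. Section IV works out the examples, and Section V concludes.

## II. Related Works

### A. Landmarks Outside the Data

The clustering approach of [1] has been developed with kernel k-means++ seeding [3] and random projections [4]. In sparse Gaussian process regression, the landmarks are optimized continuously [5]. Their alignment with the leading eigenfunctions is studied in [6].

The closest statement on the limits of such optimization that we know is due to Burt, Rasmussen and van der Wilk [7]. For the Gaussian kernel with fixed dimension and hyperparameters, their asymptotic bounds show that optimization saves at most a constant factor in the number of landmarks over a good initialization. Their lower bounds come from the eigenvalues. In Section IV-B, the eigenvalues underestimate the number of landmarks needed by a factor exponential in $d$.

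### B. Lower Bounds for Column Selection

For every positive semidefinite matrix and $m\ge r$, some $m$ columns give a trace error at most $(m+1)/(m+1-r)$ times the best rank-$r$ error [8]. Hence $\lceil r/\epsilon\rceil+r-1$ data points suffice for a factor $1+\epsilon$. For columns, the order $r/\epsilon$ is necessary [8], [9]. Further lower bounds appear in [10] and [11].

The usual building block of these lower bounds is $(1-a)I+a\mathbf 1\mathbf 1'$ with $0<a<1$. This is the Gaussian kernel matrix of $n$ orthogonal vectors of equal length. A single landmark at the origin reproduces $a\mathbf 1\mathbf 1'$, and so comes within a factor $n/(n-1)$ of the best rank-one trace error. Such instances do not limit the method of [1].

### C. Matrix Inequalities

Vybíral [12] proved that every real $m\times m$ correlation matrix $H$ satisfies $H\circ H\succeq\mathbf 1\mathbf 1'/m$, where $\circ$ is the entrywise product. This settled a conjecture of Novak. The inequality was extended in [13] and applied to lower bounds for integration and recovery in [14]. It is the closest precursor of our Proposition 2, whose case $A=\mathbf 1\mathbf 1'$ is Vybíral's inequality for the kernel matrices considered here. We need the inequality for $A$ of full rank.

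In regression, it is well known that variables can explain more jointly than the sum of what they explain separately [15]. Inequality (2) rules out this effect on average.

## III. Subadditivity of Landmark Points

Throughout, $k(x,y)=k(x-y)$ is a real continuous positive definite kernel with $k(0)=1$ and feature map $\varphi$. The Gaussian kernel is $k(x)=e^{-\|x\|^2/2}$; other bandwidths follow by rescaling the data. Repeated landmarks are discarded.

For a data distribution $\mu$ and $X\sim\mu$, let $C=\mathbb E[\varphi(X)\varphi(X)^*]$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to one, and we put $\Lambda_r=\lambda_1+\dots+\lambda_r$. Let $P$ be the orthogonal projection onto the span of the $\varphi(z_j)$, and $P^\perp=I-P$. Define

$$\mathcal T(\mathcal Z)=\operatorname{tr}(PC)=\mathbb E\,\tilde k_{\mathcal Z}(X,X),\qquad \mathcal E(\mathcal Z)=\|P^\perp CP^\perp\|_F,\qquad \mathcal R(\mathcal Z)=\frac{\mathcal E(\mathcal Z)^2}{\|C\|_F^2}.$$

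These are the captured trace, the Frobenius error and the relative squared error.

The matrix $K-EW^{-1}E'$ is the Gram matrix of the vectors $P^\perp\varphi(x_i)$. So, when $\mu$ is the empirical distribution of $n$ points,

$$\operatorname{tr}(K-EW^{-1}E')=n(1-\mathcal T),\qquad \|K-EW^{-1}E'\|_F=n\,\mathcal E .$$

Results for a general $\mu$ transfer to large i.i.d. samples, even when the landmarks depend on the sample. Marking sample quantities by a hat, we have, for all $\mathcal Z$ and $r$ simultaneously,

$$|\hat{\mathcal E}-\mathcal E|\le\|\hat C-C\|_F,\qquad |\hat{\mathcal T}-\mathcal T|,\ |\hat\Lambda_r-\Lambda_r|\le\|\hat C-C\|_{\rm tr}. \tag{3}$$

Here $\mathbb E\|\hat C-C\|_F^2\le1/n$. Also $\|\hat C-C\|_{\rm tr}\to0$ almost surely, by the strong law of large numbers in a separable Banach space.

### A. Observation

Suppose that $k(x)=\int e^{i\langle\omega,x\rangle}s(\omega)\,d\omega$ for a positive, even, square-integrable probability density $s$. Let $a=(k*k)/\int k^2$. This kernel has spectral density $s^2/\int s^2$. The matrices $W$ and $A_{ij}=a(z_i-z_j)$ are positive definite, and

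$$\int\tilde k_{\mathcal Z}(x,x)\,dx=\operatorname{tr}(W^{-1}A)\int k^2 . \tag{4}$$

Thus (2) says that $\operatorname{tr}(W^{-1}A)\le m$. This is not a general property of stationary kernels.

*Proposition 1:* Over kernels of this form, $\operatorname{tr}(W^{-1}A)$ is unbounded, even for $d=1$ and $m=2$.

*Proof:* Take $s=(1-\eta)\gamma+\eta u$. Here $\gamma$ is the standard normal density and $u$ is the uniform density on $\eta^{-1/2}\le|\omega|\le\eta^{-1/2}+\eta^3$. For landmarks $0$ and $z$,

$$\operatorname{tr}(W^{-1}A)=\frac{1+a(z)}{1+k(z)}+\frac{1-a(z)}{1-k(z)}\;\longrightarrow\;1+\frac{a''(0)}{k''(0)}\qquad(z\to0).$$

As $\eta\to0$, we have $-k''(0)\to2$. The integral of $s^2$ is at least $1/(2\eta)$ over the support of $u$ and at most $1$ elsewhere. Hence $-a''(0)\ge(1-o(1))/\eta$. ∎

### B. An Inequality for the Landmark Kernel Matrix

The idea is to obtain $W$ from $A$ by applying the same averaging operation twice.

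*Proposition 2:* Let $A\succeq0$ be an $m\times m$ matrix. Let $D$ be a random invertible complex diagonal matrix with finite second moments, such that $D^{-1}$ has the same distribution as $D$. Put

$$B=\mathbb E[DAD^*],\qquad W=\mathbb E[DBD^*].$$

If $B\succ0$, then $\operatorname{tr}(W^{-1}A)\le m$.

*Proof:* For $Y=DBD^*\succ0$, the block matrix $\begin{pmatrix}Y&I\\ I&Y^{-1}\end{pmatrix}$ is positive semidefinite. Taking its expectation and then a Schur complement gives the familiar convexity of the inverse:

$$W^{-1}\preceq\mathbb E[Y^{-1}]=\mathbb E\big[(D^{-1})^*B^{-1}D^{-1}\big].$$

Since $A\succeq0$,

$$\operatorname{tr}(W^{-1}A)\le\operatorname{tr}\Big(B^{-1}\,\mathbb E\big[D^{-1}A(D^{-1})^*\big]\Big)=\operatorname{tr}(B^{-1}B)=m.\qquad∎$$

### C. Captured Trace of the Complete Kernel

We now assume that the kernel of Section III-A factors as

$$k(x)=a(x)\,h(x)^2,\qquad h(x)=\mathbb E\,e^{i\langle\omega,x\rangle}, \tag{5}$$

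for some random vector $\omega$ distributed like $-\omega$. Section III-D verifies this for the Gaussian and Matérn kernels.

*Proposition 3:* If $k$ satisfies (5), then (2) holds for all $m$ landmarks in $\mathbb R^d$, and the factor $m$ cannot be reduced. In particular, if $\mu$ has a density bounded by $\rho$, then

$$\mathcal T(\mathcal Z)\le m\rho\int k^2 . \tag{6}$$

*Proof:* Let $D=\operatorname{diag}(e^{i\langle\omega,z_j\rangle})$ and $H_{ij}=h(z_i-z_j)$. Then $B=A\circ H$ is an average of positive definite matrices. By (5), $B\circ H$ is the landmark kernel matrix $W$. Proposition 2 and (4) give (2). Since $\tilde k_{\mathcal Z}(x,x)\ge0$, (6) follows.

When all distances between landmarks tend to infinity, $W$ and $A$ tend to $I$ by the Riemann–Lebesgue lemma. So equality is approached. ∎

### D. Kernels and Distributions Covered

The Matérn kernel of smoothness $\nu>0$ is $k_\nu(x)=2^{1-\nu}\|x\|^\nu K_\nu(\|x\|)/\Gamma(\nu)$. Its spectral density is proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$. The case $\nu=1/2$ is the Laplacian kernel.

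We use two published identities for Bessel functions, valid for $\nu,y,t>0$. With $M_\nu=J_\nu^2+Y_\nu^2$,

$$\frac{K_{\nu-1}(\sqrt y)}{\sqrt y\,K_\nu(\sqrt y)}=\frac4{\pi^2}\int_0^\infty\frac{dt}{t\,(y+t^2)\,M_\nu(t)}, \tag{7}$$

$$M_\nu(t)=\frac8{\pi^2}\int_0^\infty K_0(2t\sinh u)\cosh(2\nu u)\,du. \tag{8}$$

The first is due to Grosswald [16] and Ismail [17]. The second is Nicholson's formula [18, §13.73].

*Proposition 4:* The Gaussian kernel and all Matérn kernels satisfy (5) in every dimension.

*Proof:* For the Gaussian kernel, $a=k^{1/2}$ and $h=k^{1/4}$.

For $k=k_\nu$, squaring the spectral density gives $a=k_{\nu'}$ with $\nu'=2\nu+d/2>\nu$. Write $y=\|x\|^2$. Since $(r^\nu K_\nu(r))'=-r^\nu K_{\nu-1}(r)$, the derivative of $-\ln k_\nu$ with respect to $y$ is half the left side of (7). Integrating from $y=0$, and subtracting the same formula for $\nu'$, gives

$$-\frac12\ln\frac{k_\nu(x)}{k_{\nu'}(x)}=\frac1{\pi^2}\int_0^\infty\ln\Big(1+\frac{y}{t^2}\Big)\Big(\frac1{M_\nu(t)}-\frac1{M_{\nu'}(t)}\Big)\frac{dt}t=:\psi(y).$$

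By (8), $M_{\nu'}\ge M_\nu$. So $\psi(0)=0$ and $\psi'$ is completely monotone, which makes $e^{-\psi}$ completely monotone. By Bernstein's theorem, $h(x)=e^{-\psi(\|x\|^2)}$ is a probability mixture of functions $e^{-c\|x\|^2}$ with $c\ge0$. It is therefore the characteristic function of a symmetric random vector, and $k_\nu=k_{\nu'}h^2$. ∎

For the Gaussian kernel, Proposition 2 gives more.

*Proposition 5:* Let $k$ be the Gaussian kernel, and let $\mathcal Z$ consist of $m$ landmarks.

(a) If $\mu$ is Gaussian with covariance $\Sigma\succeq0$, then $\mathcal T(\mathcal Z)\le m\det(I+2\Sigma)^{-1/2}$. This is $m$ times the trace captured by one landmark at the mean.

(b) If $\mu$ has a density bounded by $\rho$, put $N=1/((2\pi)^{d/2}\rho)$. Then for $0<p\le1$,

$$\operatorname{tr}(PC^p)\le m\,N^{-p}(1+p)^{-d/2}. \tag{9}$$

*Proof:* (a) Assume that the mean is zero. Put $b=\det(I+2\Sigma)^{-1/2}$ and $S=\Sigma(I+2\Sigma)^{-1}\preceq I/2$. We have $\mathcal T=\operatorname{tr}(W^{-1}G)$, where $G_{ij}=\mathbb E[k(X,z_i)k(X,z_j)]$.

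Multiplying the $(i,j)$ entries of both $W$ and $G$ by $e^{(\|z_i\|^2+\|z_j\|^2)/2}$ leaves this trace unchanged. Write $u=z_i+z_j$ and $v=z_i-z_j$. The rescaled entries are

$$W_{ij}=e^{(\|u\|^2-\|v\|^2)/4},\qquad G_{ij}=\mathbb E\,e^{\langle X,u\rangle-\|X\|^2}=b\,e^{u'Su/2}.$$

Take $A=G/b$ and $D=\operatorname{diag}(e^{\langle\xi,z_j\rangle+i\langle\omega,z_j\rangle})$, with independent $\xi\sim\mathcal N(0,(I-2S)/4)$ and $\omega\sim\mathcal N(0,I/4)$. Averaging over $D$ multiplies the $(i,j)$ entry by

$$H_{ij}=\exp\big(\tfrac18u'(I-2S)u-\tfrac18\|v\|^2\big).$$

Hence $A\circ H\circ H=W$. Conditioning on $\xi$ shows that $H$ is an average of positive definite matrices. Thus $B=A\circ H\succeq\lambda_{\min}(H)\operatorname{diag}(A)\succ0$, and Proposition 2 gives $\mathcal T\le mb$. For $\mathcal Z=\{0\}$, the formula for $G$ gives $\mathcal T=b$.

(b) Use the feature map $\varphi(x)=\sqrt{\gamma(\omega)}\,e^{i\langle\omega,x\rangle}\in L^2(\mathbb R^d)$, where $\gamma$ is the standard normal density. Let $\Delta$ be multiplication by

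$$\delta(\omega)=(2\pi)^d\rho\,\gamma(\omega)=N^{-1}e^{-\|\omega\|^2/2}.$$

Plancherel's theorem gives $C\preceq\Delta$. By the Löwner–Heinz inequality, $C^p\preceq\Delta^p$. A Gaussian integral gives

$$\operatorname{tr}(P\Delta^p)=N^{-p}(1+p)^{-d/2}\operatorname{tr}(W^{-1}A),\qquad A_{ij}=k(z_i-z_j)^{1/(1+p)}.$$

The argument of Proposition 3, with $h=k^{p/(2+2p)}$, bounds the last trace by $m$. ∎

### E. Comparison with Random Sampling

For $M>0$, define

$$\Psi(M)=\frac1{\|C\|_F^2}\sum_j\frac{\lambda_j^2}{1+M\lambda_j}.$$

This one quantity bounds the error of random landmarks from above and the error of arbitrary landmarks from below. The upper bound is a standard Monte Carlo argument in the manner of [19].

*Proposition 6:* Suppose that $\mathcal T(\mathcal Z)\le b|\mathcal Z|$ for all $\mathcal Z$, as in (6) or Proposition 5(a), and put $\beta=b/\|C\|_F^2$. Let $\mathcal S_M$ consist of $M$ independent samples from $\mu$. Then, for every $\mathcal Z$ with at most $m$ landmarks,

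$$\mathbb E\,\mathcal R(\mathcal S_M)\;\le\;\Psi(M)\;\le\;\mathcal R(\mathcal Z)+\frac{2\beta m}{M}. \tag{10}$$

*Proof:* For any landmark set, put $R=C^{1/2}P^\perp C^{1/2}$. Then $0\preceq R\preceq C$, $\|R\|_F=\mathcal E$ and $\operatorname{tr}(C-R)=\mathcal T$.

Let $e_j$ be orthonormal eigenvectors of $C$ with $\lambda_j>0$. Then

$$\mathcal E^2\le\operatorname{tr}(RC)=\sum_j\lambda_j^2\|P^\perp e_j\|^2.$$

The random vector $\lambda_j^{-1}\varphi(X)\varphi(X)^*e_j$ has mean $e_j$ and mean squared norm $1/\lambda_j$. Its average $\bar e_j$ over the $M$ samples lies in the span of their features. It satisfies $\mathbb E\|\bar e_j-e_j\|^2\le v$, where $v=1/(M\lambda_j)$. Hence, for the landmarks $\mathcal S_M$,

$$\mathbb E\|P^\perp e_j\|^2\le\mathbb E\Big\|e_j-\frac{\bar e_j}{1+v}\Big\|^2\le\frac{v^2+v}{(1+v)^2}=\frac1{1+M\lambda_j}.$$

This proves the first inequality.

For the second, let $Y=C(I+MC)^{-1}$. Then $0\preceq Y\preceq I/M$ and $\operatorname{tr}Y^2\le\operatorname{tr}(CY)$. Expanding $\|R-Y\|_F^2\ge0$ gives

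$$\mathcal E^2\ge2\operatorname{tr}(CY)-\operatorname{tr}Y^2-2\operatorname{tr}\big((C-R)Y\big)\ge\operatorname{tr}(CY)-\frac{2\mathcal T}M .$$

Now use $\mathcal T\le bm$ and divide by $\|C\|_F^2$. ∎

Note that $\|C\|_F^2=\mathbb E\,k(X,X')^2$ for independent $X,X'\sim\mu$. In the setting of (6), $\beta$ is therefore the ratio of the density bound $\rho$ to the average smoothed density at a data point. At a fixed additive tolerance, landmark selection can save more than a constant factor only if this ratio is large.

## IV. Examples

In this section, $k$ is the Gaussian kernel.

### A. The Uniform Cube

Let $\mu$ be uniform on $\Omega=[0,L]^d$, so that $N=L^d/(2\pi)^{d/2}$. Since $\int k^2=\pi^{d/2}$, (6) reads

$$\mathcal T(\mathcal Z)\le m\,2^{-d/2}/N. \tag{11}$$

We need standard estimates for the spectrum. The upper bound uses the Bessel-inequality argument of Li and Yau [20]. Let $\kappa_1\le\kappa_2\le\cdots$ be the Dirichlet eigenvalues of $\Omega$. These are the numbers $(\pi/L)^2\|\mathbf j\|^2$ with $\mathbf j\in\{1,2,\dots\}^d$.

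*Proposition 7:* For the uniform cube, $\lambda_j\ge N^{-1}e^{-\kappa_j/2}$. For $q\ge1$ and $L\ge\sqrt{2\pi q}$,

$$\big(1-\sqrt{2\pi q}/L\big)^d\le\frac{\operatorname{tr}C^q}{N^{1-q}q^{-d/2}}\le1. \tag{12}$$

*Proof:* The $\lambda_j$ are the eigenvalues of the integral operator with kernel $L^{-d}k(x-y)$ on $L^2(\Omega)$. Its quadratic form is $\int\delta|\hat f|^2$. Here $\delta(\omega)=N^{-1}e^{-\|\omega\|^2/2}$, and $\hat f$ is the unitary Fourier transform of $f$ extended by zero.

For a unit vector $f$ in the span of the first $j$ Dirichlet eigenfunctions, Jensen's inequality gives

$$\int\delta|\hat f|^2\ge N^{-1}e^{-\|\nabla f\|^2/2}\ge N^{-1}e^{-\kappa_j/2}.$$

The min–max principle proves the first claim. The lower bound in (12) follows because $\sum_{j\ge1}e^{-q\pi^2j^2/(2L^2)}\ge L/\sqrt{2\pi q}-1$.

For orthonormal eigenfunctions $f_j$ of the integral operator, Jensen's inequality gives $\lambda_j^q\le\int\delta^q|\hat f_j|^2$. Bessel's inequality gives $\sum_j|\hat f_j(\omega)|^2\le L^d/(2\pi)^d$. Summing over $j$ proves the upper bound. ∎

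By (11) and (12), $\beta\le(1-\sqrt{4\pi}/L)^{-d}$. This is less than $2$ when $L\ge8d$. Proposition 6 then gives the comparison stated in the introduction.

### B. Frobenius Error

Write $\mathcal R^*(m)=\inf_{|\mathcal Z|\le m}\mathcal R(\mathcal Z)$, and let $\Phi$ be the standard normal distribution function.

*Proposition 8:* Consider the uniform cube with $d\to\infty$ and $L/d\to\infty$. Fix $t\in\mathbb R$ and $\alpha\in(1/2,1)$.

(a) If $\ln(m/N)=d/4+t\sqrt{d/8}+o(\sqrt d)$, then $\mathcal R^*(m)$ and $\mathbb E\,\mathcal R(\mathcal S_m)$ both tend to $1-\Phi(t)$.

(b) If $\ln(r/N)=(d/2)\ln(e/2)+t\sqrt{d/2}+o(\sqrt d)$, then the best rank-$r$ error $\sum_{j>r}\lambda_j^2/\|C\|_F^2$ tends to $1-\Phi(t)$.

(c) If $\ln(m/N)=\alpha d/2+o(d)$, then $\mathcal R^*(m)$ and $\mathbb E\,\mathcal R(\mathcal S_m)$ both equal $(2\alpha e^{1-2\alpha})^{d/2}e^{o(d)}$.

*Proof:* Put $U_j=-\ln(N\lambda_j)$. For fixed $q\in(1,2]$, let $U^{(q)}$ equal $U_j$ with probability $\lambda_j^q/\operatorname{tr}C^q$. By (12), uniformly for $|s|\le q-1$,

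$$\mathbb E\,e^{-sU^{(q)}}=N^s\,\frac{\operatorname{tr}C^{q+s}}{\operatorname{tr}C^q}=(1+o(1))\,(1+s/q)^{-d/2}.$$

Convergence of moment generating functions therefore gives

$$\frac{qU^{(q)}-d/2}{\sqrt{d/2}}\;\Rightarrow\;\mathcal N(0,1). \tag{13}$$

(a) We have $\Psi(M)=\mathbb E\big[(1+e^{\ln(M/N)-U^{(2)}})^{-1}\big]$. By (13), both $\Psi(m)$ and $\Psi(dm)$ tend to $1-\Phi(t)$. Moreover $\beta\to1$, and (10) gives

$$\Psi(dm)-2\beta/d\le\mathcal R^*(m)\le\mathbb E\,\mathcal R(\mathcal S_m)\le\Psi(m).$$

(b) Let $u=d/4+t'\sqrt{d/8}$. The number of $j$ with $U_j\le u$ is

$$n(t')=N^2\operatorname{tr}C^2\cdot\mathbb E\big[e^{2U^{(2)}};\,U^{(2)}\le u\big].$$

The expectation is at most $e^{2u}$. For each $\eta>0$, (13) shows that $U^{(2)}\in[u-\eta\sqrt d,u]$ has probability bounded away from zero. So the expectation equals $e^{2u+o(\sqrt d)}$, and

$$\ln(n(t')/N)=(d/2)\ln(e/2)+t'\sqrt{d/2}+o(\sqrt d).$$

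For $t_1<t<t_2$, we thus have $n(t_1)<r<n(t_2)$ for large $d$. By (13), the error lies between $1-\Phi(t_2)-o(1)$ and $1-\Phi(t_1)+o(1)$. Let $t_1,t_2\to t$.

(c) For the upper bound, take $q=1/\alpha$. Since $1+m\lambda\ge(m\lambda)^{2-q}$, (12) gives

$$\Psi(m)\le m^{q-2}\,\frac{\operatorname{tr}C^q}{\operatorname{tr}C^2}=(2\alpha e^{1-2\alpha})^{d/2}e^{o(d)}.$$

For the lower bound, fix $\eta>0$ with $c=\alpha+8\eta<1$. Now put $q=1/c$ and $p=q-1\in(0,1)$. Let $J=\{j:|U_j-cd/2|\le\eta d\}$.

By (12) and (13), $\sum_{j\in J}\lambda_j^q\ge\frac12N^{1-q}c^{d/2}$ for large $d$. Each term is at most $N^{-q}e^{-d/2+2\eta d}$, so

$$|J|\ge\tfrac12N(ec)^{d/2}e^{-2\eta d}.$$

Let $\Pi$ project onto the eigenvectors indexed by $J$. Their eigenvalues are at least $\tau=N^{-1}e^{-cd/2-\eta d}$. For any set of at most $m$ landmarks and large $d$, (9) gives

$$\operatorname{tr}(P\Pi)\le\tau^{-p}\operatorname{tr}(PC^p)\le m\,(ec)^{d/2}e^{-cd/2+\eta d}=N(ec)^{d/2}e^{-3\eta d+o(d)}\le|J|/2.$$

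Since $C\succeq\tau\Pi$,

$$\mathcal E\ge\tau\|P^\perp\Pi P^\perp\|_F=\tau\|\Pi P^\perp\Pi\|_F\ge\frac{\tau\operatorname{tr}(\Pi P^\perp)}{\sqrt{|J|}}\ge\frac{\tau\sqrt{|J|}}2 .$$

Using $\operatorname{tr}C^2\le2^{-d/2}/N$, we obtain $\mathcal R^*(m)\ge\frac18(2ce^{1-2c})^{d/2}e^{-4\eta d}$. Let $\eta\to0$. ∎

Parts (a) and (b) place the two transitions at $Ne^{d/4}\approx N\cdot1.284^d$ and $N(e/2)^{d/2}\approx N\cdot1.166^d$. Their ratio is $(2/\sqrt e)^{d/2}$. For example, take $m=\lceil N\cdot1.2^d\rceil$. The best rank-$m$ approximation has relative error tending to $0$, while every choice of $m$ landmarks has relative error tending to $1$.

By (3) and the Hoffman–Wielandt inequality, the limits for optimal landmarks in (a) and for optimal rank in (b) also hold, in probability, for sample kernel matrices with $n/(N2^{d/2})\to\infty$.

### C. Relative Trace Error

Let $K_r$ be the best rank-$r$ approximation of $K$. We consider the guarantee

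$$\operatorname{tr}(K-EW^{-1}E')\le(1+\epsilon)\operatorname{tr}(K-K_r). \tag{14}$$

The landmarks may lie anywhere and may depend on the data. The approximation is allowed its full rank $m$.

*Proposition 9:* Let $0<\epsilon\le1/20$ and $\ell=\ln(1/\epsilon)$.

(a) For every $L_0\ge9$ and every integer $r\ge L_0^{11\ell}$, there is a finite data set, in dimension at most $11\ell$, on which (14) forces

$$m\ge\frac{\epsilon^{70/L_0}}{300}\cdot\frac r{\epsilon\sqrt\ell}.$$

In particular, $m\ge r/(820\,\epsilon\sqrt\ell)$ can be forced whenever $r\ge(70\ell)^{11\ell}$.

(b) For every $r\ge1$, there is a finite data set on which (14) forces $m\ge r\epsilon^{-1/5}/5$.

*Proof:* We first reduce to distributions. Suppose that $\mu$ satisfies $\Lambda_r\ge3\epsilon$ and $\mathcal T(\mathcal Z)\le b|\mathcal Z|$ for all $\mathcal Z$. Choose a sample with $\|\hat C-C\|_{\rm tr}\le\Lambda_r/6$. On this sample, (14) implies $\hat{\mathcal T}\ge\hat\Lambda_r-\epsilon$. By (3), $\mathcal T\ge\Lambda_r/3$, and hence

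$$m\ge\Lambda_r/(3b). \tag{15}$$

(a) Put $\theta=1-\pi\sqrt2/L_0\ge1/2$, and define

$$A_d=\frac{(d/4)^{d/2}}{\Gamma(d/2+1)},\qquad v_d=A_d\,\theta^de^{-d/4}.$$

Stirling's formula gives

$$v_d=\frac{\theta^d(\sqrt e/2)^{d/2}}{\sqrt{\pi d}}\,e^{-s_d},\qquad0<s_d<\frac1{6d}. \tag{16}$$

Thus $v_1>0.2>3\epsilon$, $v_{d+1}\ge v_d/4$ and $v_d\le(\sqrt e/2)^{d/2}$. Let $d$ be the largest integer with $v_d\ge3\epsilon$. Then $v_d<12\epsilon$ and $d\le11\ell$.

Choose the side $L$ of the cube so that $NA_d\theta^d=r$. Since $NA_d\theta^d\le L^d$ and $r\ge L_0^d$, we have $L\ge L_0$.

We next count the $\mathbf j\in\{1,2,\dots\}^d$ with $\|\mathbf j\|\le R_0$, where $R_0=(L/\pi)\sqrt{d/2}$. The unit cubes $\mathbf j-[0,1]^d$ cover the positive orthant of the ball of radius $R_0-\sqrt d\ge\theta R_0$. The positive orthant of the ball of radius $\theta R_0$ has volume $NA_d\theta^d=r$. Hence $\kappa_r\le d/2$, and Proposition 7 gives

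$$\Lambda_r\ge re^{-d/4}/N=v_d\ge3\epsilon .$$

Now (11), (15) and (16) yield

$$m\ge\frac r3\Big(\frac2{\sqrt e}\Big)^{d/2}\ge\frac{r\,\theta^d}{3e^{1/6}\sqrt{\pi d}\;v_d}\ge\frac{r\,\theta^d}{300\,\epsilon\sqrt\ell}.$$

Finally, $1-x\ge4^{-x}$ on $[0,1/2]$, so $\theta^d\ge\epsilon^{70/L_0}$. The particular case is $L_0=70\ell$.

(b) Let $\mu$ be uniform on $r$ disjoint cubes of side $6$. For independent uniform points of one cube, $\mathbb E\,k(X,X')\ge\zeta^d$, where

$$\zeta=\frac1{36}\int_{\mathbb R}(6-|t|)\,e^{-t^2/2}\,dt=\frac{6\sqrt{2\pi}-2}{36}=0.3622\ldots$$

The normalized indicators of the cubes are orthonormal in $L^2(\mu)$, and each has Rayleigh quotient at least $\zeta^d/r$. Hence $\Lambda_r\ge\zeta^d$. Since $\sqrt\pi/6\le\zeta^{6/5}$, (6) allows $b=\zeta^{6d/5}/r$.

Take the largest $d$ with $\zeta^d\ge3\epsilon$. Then $d\ge1$ and $\zeta^d<9\epsilon$. By (15), $m\ge(r/3)(9\epsilon)^{-1/5}\ge r\epsilon^{-1/5}/5$. ∎

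Recall that $\lceil r/\epsilon\rceil+r-1$ data points always suffice for (14) [8]. For large $r$, leaving the data therefore saves at most a factor $O(\sqrt{\ln(1/\epsilon)})$ in the worst case. Taking $L_0$ to be a large constant shows that any exponent of $1/\epsilon$ below one is already forced at ranks polynomial in $1/\epsilon$.

### D. The Worst Case in a Given Dimension

Finally, we show that cubes are asymptotically the worst data for the captured trace. The matching upper bound comes from the greedy rule for facility location [21]. It rewards the landmarks only for how well they encode the data, in the spirit of [1].

Starting from $u_0=0$, choose $z_{j+1}\in\mathbb R^d$ to maximize

$$g_j(z)=\mathbb E\big(k(X,z)^2-u_j(X)\big)_+,$$

and set $u_{j+1}(x)=\max\{u_j(x),k(x,z_{j+1})^2\}$. A maximizer exists because $g_j$ is continuous, nonnegative and vanishes at infinity. We make no claim about the cost of finding it.

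*Proposition 10:* Let $\eta_d=1$ for $d\le3$, and $\eta_d=2/\sqrt{\pi(d-2)}$ for $d\ge4$. For all $m$ and $d$,

$$2^{d/2}\le\sup_\mu\frac{\Lambda_m}{\sup_{|\mathcal Z|\le m}\mathcal T(\mathcal Z)}\le(1+\sqrt{\eta_d})^2\,2^{d/2},$$

where $\mu$ ranges over all distributions on $\mathbb R^d$. The greedy landmarks satisfy the upper bound.

*Proof:* On the cube with $L\to\infty$, we have $\kappa_m\to0$. Proposition 7 gives $\Lambda_m\ge(1-o(1))m/N$, and (11) proves the lower bound.

For the upper bound, fix $\mu$ and let $\mathcal Z$ be the first $m$ greedy landmarks. Write $u=u_m$ and $Q=\mathbb E\,u(X)$. Since $\|P\varphi(x)\|^2\ge k(x,z_j)^2$ for each $j$, we have $\mathcal T(\mathcal Z)\ge Q$. The gains $\max_zg_j(z)$ are nonincreasing in $j$, and the first $m$ of them sum to $Q$. Hence $\max_zg_m(z)\le Q/m$.

Let $F:L^2(\mathbb R^d)\to L^2(\mu)$ have kernel $f(x,z)=k(x,z)^2=e^{-\|x-z\|^2}$. Because

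$$k(x,y)=(2/\pi)^{d/2}\int f(x,z)f(y,z)\,dz,$$

the $\lambda_j$ are $(2/\pi)^{d/2}$ times the squared singular values of $F$. Split $F=F_1+F_2$, with kernels $(f(x,z)-u(x))_+$ and $\min\{f(x,z),u(x)\}$.

The kernel of $F_1$ has integral at most $\pi^{d/2}$ in $z$, and at most $Q/m$ in $x$. The Schur test gives $\|F_1\|_{\rm op}^2\le\pi^{d/2}Q/m$.

For $F_2$, let $V$ be a gamma variable with shape $d/2$ and unit scale. Polar coordinates give

$$\int\min\{f(x,z),u(x)\}^2\,dz=\pi^{d/2}u(x)\,\mathbb E\,e^{-|V+\ln u(x)|}\le\pi^{d/2}u(x)\,\eta_d .$$

Indeed, the expectation is at most $1$, and at most twice the maximum of the density of $V$. For $d>2$, Stirling's formula bounds that maximum by $1/\sqrt{\pi(d-2)}$. Thus $\|F_2\|_F^2\le\pi^{d/2}\eta_dQ$.

The Euclidean norm of the top $m$ singular values is a norm on operators. Therefore

$$\sqrt{\Lambda_m}\le(2/\pi)^{d/4}\big(\sqrt m\,\|F_1\|_{\rm op}+\|F_2\|_F\big)\le(1+\sqrt{\eta_d})\sqrt{2^{d/2}Q}.\qquad∎$$

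## V. Conclusion

For the Gaussian and Matérn kernels, $m$ landmarks never capture more of the integrated kernel diagonal than $m$ isolated ones. This gives lower bounds that apply to k-means centers and to every other placement rule. For the Gaussian kernel on large high-dimensional uniform cubes, random sampling already attains the optimal limiting Frobenius error, and the exponential gap to the eigenvalue decomposition cannot be closed by moving the landmarks.

These results do not contradict the gains observed in [1]. The comparison (10) is additive, so it leaves room for improvement once the relative error is small. It also weakens when the data are strongly clustered, and (6) does not cover data on curved lower-dimensional manifolds.

Two questions remain open. Proposition 9 leaves a gap of order $\sqrt{\ln(1/\epsilon)}$ for large $r$ and a polynomial gap for fixed $r$. We also do not know whether, for the Gaussian kernel and an arbitrary data distribution, $m$ landmarks capture at most $m$ times as much trace as the best single landmark. Proposition 5(a) proves this for Gaussian data.

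## References

[1] K. Zhang and J. T. Kwok, "Clustered Nyström method for large scale manifold learning and dimension reduction," *IEEE Trans. Neural Netw.*, vol. 21, no. 10, 2010.

[2] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Advances in Neural Information Processing Systems 13*, 2001.

[3] D. Oglic and T. Gärtner, "Nyström method with kernel k-means++ samples as landmarks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[4] F. Pourkamali-Anaraki and S. Becker, "Randomized clustered Nyström for large-scale kernel machines," arXiv:1612.06470, 2016.

[5] M. Titsias, "Variational learning of inducing variables in sparse Gaussian processes," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2009.

[6] J. Schreiber, "Spectral landmarks: Alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator," arXiv:2611.20336, 2026.

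[7] D. R. Burt, C. E. Rasmussen, and M. van der Wilk, "Convergence of sparse variational inference in Gaussian processes regression," *J. Mach. Learn. Res.*, vol. 21, 2020.

[8] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

[9] A. Deshpande and S. Vempala, "Adaptive sampling and fast low-rank matrix approximation," in *Proc. APPROX-RANDOM*, 2006.

[10] S. Wang and Z. Zhang, "Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling," *J. Mach. Learn. Res.*, vol. 14, 2013.

[11] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *Advances in Neural Information Processing Systems 33*, 2020.

[12] J. Vybíral, "A variant of Schur's product theorem and its applications," *Adv. Math.*, vol. 368, 2020.

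[13] A. Khare, "Sharp nonzero lower bounds for the Schur product theorem," arXiv:1910.03537, 2019.

[14] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, "Lower bounds for integration and recovery in $L_2$," *J. Complexity*, vol. 72, 2022.

[15] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *Proc. ACM Symp. Theory Comput.*, 2008.

[16] E. Grosswald, "The Student t-distribution of any degree of freedom is infinitely divisible," *Z. Wahrsch. Verw. Gebiete*, vol. 36, 1976.

[17] M. E. H. Ismail, "Bessel functions and the infinite divisibility of the Student t-distribution," *Ann. Probab.*, vol. 5, 1977.

[18] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1944.

[19] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," in *Proc. Symp. Found. Comput. Sci.*, 1998.

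[20] P. Li and S.-T. Yau, "On the Schrödinger equation and the eigenvalue problem," *Commun. Math. Phys.*, vol. 88, 1983.

[21] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser, "Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms," *Manage. Sci.*, vol. 23, 1977.
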